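# When Do Uploads Stop? Sharp Thresholds for Temporal Activation Reuse in Split Federated Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated fine-tuning sends an activation to the server for every sample in every epoch. SplitCom reduces this traffic by caching activations and re-sending only those that fail a similarity test. However, cached values also steer the client, so reuse can itself cause the drift that triggers further uploads. We ask when the uploads ever stop. For linearized networks with squared loss, the answer is governed by the ratio between the client's and the server's tangent kernels. With $n$ separately gated samples and scalar outputs, the critical ratio is $\Theta(1/\log^2 n)$. It is $\Theta(1/\log n)$ when the server kernel is well conditioned. For ratios below these orders, training converges under every refresh schedule, and a similarity gate makes a number of uploads that is bounded independently of the training length. Matching examples make a fixed cosine gate upload forever. If all samples are refreshed together, the critical ratio is exactly $1$. We extend the guarantee to mini-batch federated training and, locally, to nonlinear networks. The method also shows that block fixed-point iteration on $N$ blocks converges in every update order once the Euclidean Lipschitz constant is below a sharp threshold of order $1/\log N$. The classical maximum-norm argument requires order $N^{-1/2}$.

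## I. Introduction

Split learning lets a small device fine-tune a large model by placing most layers on a server. Its main cost is the transmission of cut-layer activations. Li et al. [1] proposed SplitCom, in which the server caches one activation per sample. A *gate* on the client refreshes an entry when its cosine similarity to the current activation falls below a threshold. With a fixed threshold, ten epochs of GPT-2 XLarge use 10.0% of the baseline uplink traffic [1]. Up to rounding, this is the cost of the first epoch alone.

It is tempting to view this as the compression of a slowly changing video. But a video does not react to its codec, whereas the client is trained on gradients computed from the cache. The server cannot see corrections that the client has already made, so both sides correct the same error. An upload reveals the overshoot, and the response to it moves the activations of other samples. This raises the question of this paper:

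> *Does the gate eventually fall silent, or can activation reuse sustain its own traffic forever?*

We answer it in terms of the *kernel ratio* $\gamma$. This is the largest possible ratio between the output changes that one gradient step produces through the client and through the server. The *critical ratio* is the supremum of the values $\gamma_0$ such that every instance with $\gamma<\gamma_0$ makes finitely many uploads. Our contributions are as follows.

- We determine the critical ratio under Assumptions 1–3 below, for $n$ samples with scalar outputs:

| Refresh rule | Server kernel | Critical ratio |
|---|---|---|
| All samples together | arbitrary | exactly $1$ |
| Per sample | condition number at most a fixed $\kappa\ge2$ | $\Theta(1/\log n)$ |
| Per sample | arbitrary | $\Theta(1/\log^2 n)$ |

- We bound the total number of uploads independently of the horizon and the learning rate. The convergence guarantee allows unbounded staleness and any threshold controller. The counterexamples use only a fixed cosine threshold.
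- We extend the guarantee to mini-batches with federated averaging and to nonlinear networks near their initialization. We also obtain a sharp convergence threshold for asynchronous fixed-point iteration.

Sec. II reviews related work and Sec. III sets up the model. Sec. IV gives the main results, Sec. V extends them, and Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

**Activation reuse and compression.** Theorem 1 of [1] covers general smooth losses. It bounds the average squared gradient in terms of the reuse error, but it does not bound the number of uploads. SplitLite [2] and AQ-SGD [3] compress activation differences while still transmitting at each use of a sample. Cached vertical learning [4] and CommuteProp [5] limit the age of stale information. LAG [6] and event-triggered control [7] design a trigger to ensure convergence. We instead determine when no trigger can prevent it.

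**Asynchronous iterations.** Chazan and Miranker [8] showed that a linear iteration with matrix $A$ tolerates arbitrary delays exactly when the entrywise absolute value $|A|$ has spectral radius below one. The nonlinear theory likewise rests on maximum norms [9]. Given only a Euclidean Lipschitz constant, these criteria require it to be below $N^{-1/2}$ for $N$ blocks.

An upload reads one consistent model state, so the closest setting to ours is that of desynchronized systems [10]–[12]. There, symmetric and nonnegative matrices are well understood, and [11] treats nonsymmetric ones. We know of no earlier norm condition for all matrices that improves on order $N^{-1/2}$. Our result for joint refresh adapts the classical energy argument for P-regular splittings [13].

**Jump norms and triangular truncation.** Our norm is a form of the jump seminorm studied in [14], [15], and the stopping-time approximation comes from that literature. Decomposing a path into square-summable step functions at a logarithmic cost follows Hadac, Herr and Koch [16]. The counterexamples exploit the logarithmic norm of triangular truncation [17], which Oswald [18] used to study the speed of cyclic relaxation. Squaring this logarithm through nested scales is modeled on Junge and Xu [19]. The new steps are to close a feedback loop in the jump norm and to realize both losses as periodic runs of a cosine gate.

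## III. Model of Activation Reuse

### A. Overview

Let $x$ and $y$ be the client-side and server-side adapters, with $w=(x,y)$ and $w_0=0$. Sample $j\in\{1,\dots,n\}$ has activation $a_j(x)$. From an activation $a$, the server computes the residual $R_j(y,a)$, which is the output minus the label. The loss is $\frac12\sum_j\|R_j(y,a_j(x))\|^2$. Vector norms are Euclidean and matrix norms are spectral.

Every sample is uploaded at step $0$. At step $k\ge1$, the gate *re-uploads* some samples by setting $\bar a_{k,j}=a_j(x_k)$. The other cache entries are kept. Training then performs

$$
r_{k,j}=R_j(y_k,\bar a_{k,j}),\qquad w_{k+1}=w_k-\eta J_k^\top r_k, \tag{1}
$$

where block row $j$ of $J_k$ is $[\partial_aR_j(y_k,\bar a_{k,j})\,a_j'(x_k),\ \partial_yR_j(y_k,\bar a_{k,j})]$. This is the full-batch form of Algorithm 1 in [1], in which the client also trains on skipped samples.

A *schedule* is the collection of upload times. It may depend on the run in any way, for example through random projections, bang-bang control or reinforcement learning.

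### B. Measuring Temporal Change

Unless they are called periodic, sequences are indexed by $\mathbb Z$ and vanish at negative times. Let $V_p(v)$ be the supremum of the $\ell^p$ norm of the increments of $v$ over disjoint intervals $(k_i,l_i]$. For $1<p\le2$, the *jump norm* is

$$
[v]_p=\sup\ q^{1/p-1}\sum_{i=1}^q\|v_{l_i}-v_{k_i}\|,
$$

where the supremum is over $q\ge1$ and all choices of $q$ disjoint intervals. We write $[v]=[v]_2$.

This norm dominates $\|v\|_\infty$, and a sequence of finite jump norm is Cauchy. A Lipschitz map that fixes the origin multiplies the norm by at most its Lipschitz constant.

Let $[v]_{p,T}$ be the norm of the stopped sequence $v_{\min(k,T)}$. It is finite and increases to $[v]_p$. Any bound on a causal linear map also holds for the stopped norms.

## IV. Convergence Analysis

**Assumption 1 (Linearized model).** The maps $a_j$ and $R_j$ are affine.

This is the kernel model of fine-tuning [20]. Write $a(x)=a(0)+Gx$ and $J_k=J=[J_c,J_s]$. The scaled client and server kernels are $C=\eta J_cJ_c^\top$ and $S=\eta J_sJ_s^\top$.

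**Assumption 2 (Server kernel).** $0\prec S\preceq I$.

**Assumption 3 (Gate tolerance).** For some $\delta>0$, every re-upload changes the cached activation by at least $\delta$.

Consider a cosine gate with projection matrix $\Omega$ and thresholds at most $\theta\in[0,1)$. If the projected cache entries have norm at least $\nu>0$, Assumption 3 holds with $\delta=\nu\sqrt{1-\theta^2}/\|\Omega\|$.

Define

$$
A=CS^{-1},\qquad \gamma=\|A\|,\qquad \gamma_a=\|\eta GJ_c^\top S^{-1}\|,\qquad \Lambda_N=3+7\lceil\log_2N\rceil .
$$

Let $m$ be the number of intervals $(2^{-i-1}\|S\|,2^{-i}\|S\|]$, $i\ge0$, that contain an eigenvalue of $S$. If $S$ has condition number $\kappa$, then $m\le1+\log_2\kappa$. For scalar outputs, also $m\le n$. None of $\gamma,\gamma_a,m$ depends on $\eta$.

Put $b_j=-R_j(0,a_j(0))$ and $\alpha_k=-\sum_{t<k}r_t$, so that $w_k=\eta J^\top\alpha_k$. The server and the client contribute $s_k=S\alpha_k$ and $c_k=As_k$ to the outputs. Let $\tau_j(k)$ be the latest upload of sample $j$ by time $k$, with $\tau_j(k)=k$ for $k<0$. Define

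$$
(\mathcal Hv)_{k,j}=v_{\tau_j(k),j},\qquad (\mathcal Fv)_k=\sum_{t\ge0}S(I-S)^t v_{k-1-t}.
$$

Set $u=b-\mathcal Hc$, regarding $b$ as constant from time $0$. Then $r=s-u$, and (1) becomes

$$
s_{k+1}=(I-S)s_k+Su_k. \tag{2}
$$

Hence $s=\mathcal Fu$, and training is the feedback loop

$$
u=b-\mathcal HA\mathcal Fu. \tag{3}
$$

Each sample may be cached at its own peak, so $\mathcal H$ can enlarge the supremum norm by a factor $\sqrt n$. In the jump norm the loss is only logarithmic. Call a linear map on sequences *$K$-tame* if it multiplies each of $\|\cdot\|_\infty$, $V_1$ and $V_2$ by at most $K$.

**Lemma 1 (Blockwise operations).** *Let $P_1,\dots,P_N$ be the projections of an orthogonal decomposition of a Euclidean space. If $\mathcal T$ acts on each block by a $K$-tame map, then*

$$
[\mathcal Tv]_p\le KN^{1-p/2}\Lambda_N[v]_p. \tag{4}
$$

*Moreover, take $q$ triples $(j_i,k_i,l_i)$ such that intervals $(k_i,l_i]$ with the same $j_i$ are disjoint. Then*

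$$
\sum_{i=1}^q\|P_{j_i}(v_{l_i}-v_{k_i})\|\le\Lambda_N\sqrt q\,[v]. \tag{5}
$$

*Proof.* See Appendix A.

**Lemma 2 (Cache and server gains).** *Under Assumption 2, for every schedule,*

$$
[\mathcal Hv]_p\le n^{1-p/2}\Lambda_n[v]_p,\qquad [\mathcal Fv]_p\le2m^{1-p/2}\Lambda_m[v]_p.
$$

*Proof.* See Appendix A.

**Theorem 1 (Convergence and total uploads).** *Let Assumptions 1 and 2 hold, with any output dimension, and suppose that*

$$
g:=2\gamma\Lambda_n\Lambda_m<1.
$$

*Under every schedule, $e=\lim_k(c-\mathcal Hc)_k$ exists and $w_k\to J^+(b+e)$, where $J^+$ is the pseudoinverse. If every sample is uploaded infinitely often, the limit is $J^+b$, as in uncompressed training. If instead Assumption 3 holds, the number $U$ of re-uploads in the entire infinite run satisfies*

$$
U\le\left(\frac{2\gamma_a\Lambda_n\Lambda_m\|b\|}{(1-g)\,\delta}\right)^2. \tag{6}
$$

*Proof.* See Appendix B.

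**Theorem 2 (Perpetual uploads).** *Fix $\theta\in(0,1)$. For every sufficiently large $n$, there are instances with $n$ samples and scalar outputs that satisfy Assumptions 1–3, on which the cosine gate with fixed threshold $\theta$ uploads periodically forever and the adapters do not converge. Either of the following can be arranged, with absolute implied constants:*

*(a) $S$ has condition number $2$ and $\gamma=O(1/\log n)$.*

*(b) $C=\gamma S$ and $\gamma=O(1/\log^2n)$.*

*Proof.* See Appendix C.

**Theorem 3 (Joint refresh).** *Let Assumptions 1 and 2 hold, and suppose that all samples are uploaded whenever one is. If $\gamma<1$, the adapters converge under every such schedule, and Assumption 3 implies finitely many uploads. For every $\gamma>1$ and $\theta\in(0,1)$, some instance uploads forever at cosine threshold $\theta$.*

*Proof.* See Appendix D.

**Insights.** Theorems 1–3 give the table in Sec. I. Since $\|b\|^2/(2n)$ is the initial mean loss, (6) bounds the average number of re-uploads per sample with no dependence on the training length. When $g<1$, a threshold controller affects the traffic and the final error $e$, but it cannot destroy convergence.

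Theorem 2 shows that no constant bound on $\gamma$ is safe for all dataset sizes, even when the client kernel is an exact multiple of the server kernel. By Theorem 3, the cause is that samples are refreshed separately. One remedy is therefore joint refresh, at a cost of $n$ uploads each time. Another is to lower the client's learning rate, which scales $\gamma$ proportionally. For bounded $\gamma$, a polylogarithmic reduction suffices.

## V. Extensions to Other Settings

### A. Extension to Mini-batches and Federated Averaging

Suppose that each epoch uses every sample once, in any order and any batches, and that a sample is tested just before it is used. Clients take local steps and are averaged at times that include the end of every epoch. Normalize $\eta$ so that one use of a sample adds $-\eta$ times its computed gradient to the averaged model.

**Proposition 1.** *Let Assumption 1 hold, let $J_s$ have full row rank, and let $g<1$. For all sufficiently small $\eta$, uniformly over orders and schedules, the adapters converge. Under Assumption 3 there are finitely many uploads.*

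*Proof.* See Appendix E.

### B. Extension to Nonlinear Networks

Let $a_j$ and $R_j$ be twice continuously differentiable, and compute $S$, $C$ and $g$ at $w=0$. Changing the labels changes $b$ but leaves all derivatives unchanged.

**Proposition 2.** *Let Assumption 2 hold and let $g<1$. There is $\varepsilon>0$, independent of the schedule, such that (1) converges whenever $\|b\|\le\varepsilon$. Under Assumption 3 there are finitely many uploads.*

*Proof.* See Appendix E.

### C. Extension to Asynchronous Fixed-point Iteration

Let $\Phi$ map an orthogonal sum of $N$ Euclidean blocks to itself. At each step, an arbitrary set of blocks of $v_k$ is replaced by the corresponding blocks of $\Phi(v_k)$.

**Theorem 4 (Arbitrary update order).** *If the Lipschitz constant of $\Phi$ is below $1/\Lambda_N$, every such iteration converges. If every block is updated infinitely often, the limit is the fixed point. Conversely, cyclic updates fail to converge for some linear map of norm at most $\pi/\ln(2N+1)$.*

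*Proof.* See Appendix F.

## VI. Conclusion

Similarity-gated reuse is a feedback system, and the strength of the client relative to the server determines whether its traffic must end. We found the critical ratio exactly for joint refresh and up to constants for per-sample refresh.

The analysis assumes squared loss, plain gradient steps and a nonsingular server kernel. Its constants are conservative, and we have not measured $\gamma$ on language models. The counterexamples are exactly tuned worst cases. In particular, the one in Theorem 2(b) uses an exponentially ill-conditioned kernel and an activation coordinate that the gate sees but the server ignores. The sharp ratio for intermediate condition numbers remains open. The gradient-caching variants of [1] need a gate-specific analysis, since a nonzero cached gradient that is never refreshed drives the client to infinity.

## Appendix A. Proofs of Lemmas 1 and 2

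**Proof of Lemma 1.** Normalize $[v]_p=1$.

*Step 1: approximation at one scale.* For $\lambda>0$, let $v^\lambda$ vanish at negative times. Set $v^\lambda_k=v_k$ if $\|v_k-v^\lambda_{k-1}\|>\lambda$, and $v^\lambda_k=v^\lambda_{k-1}$ otherwise.

The jumps of $v^\lambda$ are increments of $v$ over disjoint intervals. Any $q$ of them therefore have total length between $q\lambda$ and $q^{1-1/p}$. Thus there are at most $\lambda^{-p}$ jumps, and

$$
\|v-v^\lambda\|_\infty\le\lambda,\qquad V_1(v^\lambda)\le\lambda^{1-p}. \tag{7}
$$

*Step 2: adjacent scales.* The sequence $d=v^{\lambda/2}-v^\lambda$ starts at zero and then has at most $5\lambda^{-p}$ constant pieces. Their values $d^{(i)}$ have norm at most $3\lambda/2$.

Among disjoint intervals with nonzero increments, each piece contains at most one left endpoint and one right endpoint. Using $\|\xi-\xi'\|^2\le2\|\xi\|^2+2\|\xi'\|^2$, we get

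$$
\sum_jV_2(P_jd)^2\le4\sum_j\sum_i\|P_jd^{(i)}\|^2=4\sum_i\|d^{(i)}\|^2\le45\lambda^{2-p}. \tag{8}
$$

*Step 3: logarithmically many scales suffice.* Fix $q$ intervals $(k_i,l_i]$ and sets $B_i\subseteq\{1,\dots,N\}$ such that, for each $j$, the intervals with $j\in B_i$ are disjoint. Consider the seminorm

$$
\Sigma(z)=\sum_{i=1}^q\Big\|\sum_{j\in B_i}P_j(z_{l_i}-z_{k_i})\Big\|.
$$

By the triangle and Cauchy–Schwarz inequalities, it is bounded by each of

$$
\sum_jV_1(P_jz),\qquad \sqrt q\Big(\sum_jV_2(P_jz)^2\Big)^{1/2},\qquad 2q\sqrt N\max_j\|P_jz\|_\infty. \tag{9}
$$

Let $L=\lceil\log_2N\rceil$ and $\lambda_\ell=2^{-\ell}\sqrt N\,q^{-1/p}$. Decompose

$$
v=v^{\lambda_0}+\sum_{\ell=0}^{L-1}(v^{\lambda_{\ell+1}}-v^{\lambda_\ell})+(v-v^{\lambda_L}).
$$

Apply $\mathcal T$, and use the three bounds in (9) on the three parts in order. Tameness, (7), (8) and $\sum_jV_1(P_jz)\le\sqrt N\,V_1(z)$ give

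$$
\Sigma(\mathcal Tv)\le K\left(\sqrt N\lambda_0^{1-p}+7L\sqrt q\,\lambda_0^{1-p/2}+2q\sqrt N\lambda_L\right)\le KN^{1-p/2}(3+7L)\,q^{1-1/p}.
$$

Taking every $B_i=\{1,\dots,N\}$ proves (4). Taking $B_i=\{j_i\}$, $\mathcal T=I$ and $p=2$ proves (5). ∎

**Proof of Lemma 2.** On each sample, $\mathcal H$ is a nondecreasing time change. It sends disjoint intervals to disjoint or empty intervals, so it is $1$-tame.

For $\mathcal F$, decompose the output space by the $m$ spectral intervals. On the block with eigenvalues in $(\sigma/2,\sigma]$, where $\sigma\le1$, the map $\mathcal F$ is a sum of time shifts with matrix coefficients. Their norms add up to at most $\sum_{t\ge0}\sigma(1-\sigma/2)^t=2$, so $\mathcal F$ is $2$-tame on this block. Now apply (4) to both maps. ∎

## Appendix B. Proof of Theorem 1

Fix the schedule realized by the run, so that $\mathcal H$ is a causal linear map. By (3) and Lemma 2,

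$$
[u]_{2,T}\le\|b\|+g[u]_{2,T}.
$$

Rearranging and letting $T\to\infty$ gives

$$
[u]\le\frac{\|b\|}{1-g},\qquad [s]\le\frac{2\Lambda_m\|b\|}{1-g}.
$$

Hence $u$, $s$, $c$, $\alpha$ and $w$ converge, and $r_k=\alpha_k-\alpha_{k+1}\to0$. Since $Jw=b+r+(c-\mathcal Hc)$, the limit satisfies $Jw_\infty=b+e$. It lies in the range of $J^\top$, so it equals $J^+(b+e)$. If sample $j$ is uploaded infinitely often, then $e_j=0$.

Finally, $a(x_k)-a(0)=\eta GJ_c^\top S^{-1}s_k$ has jump norm at most $\gamma_a[s]$. Each re-upload corresponds to an increment of one block of this sequence, of norm at least $\delta$. For a given sample these increments are over disjoint intervals. For any $q$ re-uploads, (5) therefore gives $q\delta\le\Lambda_n\sqrt q\,\gamma_a[s]$. This proves (6). ∎

## Appendix C. Proof of Theorem 2

### Realizing a periodic run by a cosine gate

Given $0\prec S\preceq I$ and $C\succ0$, take $\eta=1$, $J_s=S^{1/2}$ and $J_c=C^{1/2}$. By translating the parameters, we may start from $w_0=J^\top S^{-1}s_0$ for any $s_0$. By choosing the labels, we may take any $b$ in $u=b-\mathcal Hc$. Recursion (2) is unchanged. Since $x_k=C^{1/2}S^{-1}s_k$, every affine function of $s$ is an affine function of $x$.

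A *square wave* is a two-valued periodic sequence with one upward and one downward switch per period. A switch at $k$ means that the values at $k-1$ and $k$ differ.

**Lemma 3.** *Let $(s_k,u_k)_{k\ge0}$ solve (2), with $s$ periodic from time $1$, and let $c=As$. Suppose that $u$ is a square wave on each "active" sample and zero on the remaining "passive" samples. Suppose that each active $j$ has a number $b_j$ and an affine function $\phi_j$ with the following properties.*

1. *$c_{k,j}=b_j-u_{k,j}$ at $k=0$ and at every switch of $j$.*
2. *For $k\ge1$, $\phi_j(s_k)$ equals $-1$ at upward switches, equals $1$ at downward switches, and lies in $(-1,1)$ otherwise.*
3. *$\phi_j(s_0)$ is the negative of its value at the first switch after time $0$.*

*Then, for any $\theta\in(0,1)$, there is an instance with these kernels that satisfies Assumptions 1–3 and whose cosine gate re-uploads exactly at the switches.*

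*Proof.* For passive $j$, put $b_j=c_{0,j}$ and $\phi_j=0$. Give sample $j$ the activation $(\rho,\phi_j,\varepsilon c_j)$. The server recovers $c_j$ by dividing the last coordinate by $\varepsilon$.

First evaluate the angles along the prescribed run at $\varepsilon=0$ and $2\arctan(1/\rho)=\arccos\theta$. The angle between the current and the cached activation equals $\arccos\theta$ at switches and is strictly smaller at all other times. By periodicity, only finitely many pairs of activations occur.

Decrease $\rho$ slightly and then take $\varepsilon>0$ small. The angles at switches now exceed $\arccos\theta$, while the others remain below it. By induction on $k$, the gate reproduces the run. All activations have norm at least $\rho$, so Assumption 3 holds. ∎

In such a run the activations do not converge, so neither do the adapters.

We use two more facts. First, for a square wave $\chi$ and $\sigma\in(0,1]$, let $\psi^\sigma[\chi]$ be the periodic solution of $\psi_{k+1}=(1-\sigma)\psi_k+\sigma\chi_k$. It is minimal at upward switches and maximal at downward switches. For $\sigma<1$ it is strictly monotone between them. Second, adding to $s_0$ a vector fixed by $S$ leaves $s_k$ unchanged for all $k\ge1$.

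We construct instances with $n=4h$ and $n=6h$, for $h\ge2$. Other sizes follow by adding decoupled passive samples with $S=1$ and $C=\gamma$.

### Part (a)

Take two copies of $\mathbb Z_{2h}$, the first active and the second passive. Let

$$
S=\frac14\begin{pmatrix}3I&I\\I&3I\end{pmatrix},\qquad C=\beta\begin{pmatrix}I&X\\X^\top&I\end{pmatrix},
$$

where $\beta>0$ and $X$ is a real circulant matrix with $\|X\|\le\frac12$, both chosen below. The matrix $S$ has eigenvalue $1$ on vectors $(\xi,\xi)$ and eigenvalue $\frac12$ on vectors $(\xi,-\xi)$. Also $C\succ0$ and $\gamma\le3\beta$.

Let $\omega$ have period $2h$, with value $1$ on $[0,h)$ and $-1$ on $[h,2h)$. Drive active sample $j$ by the traveling wave $u_{k,j}=\omega(k-j)$. Put $\psi_1=\psi^1[\omega]$, $\psi_2=\psi^{1/2}[\omega]$ and $d=\psi_1/2-\psi_2$.

For the periodic solution of (2), the active and passive parts of $S^{-1}s_k$ are $(\psi_1/2+\psi_2)(k-j)$ and $d(k-j)$. Writing $(Xv)_j=\sum_if(i)v_{j+i}$, we obtain on the active samples

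$$
c_{k,j}=\beta\Psi(k-j),\qquad \Psi=\psi_1/2+\psi_2+f*d.
$$

Expand periodic sequences as $\sum_\ell\hat v_\ell z_\ell^t$, where $z_\ell=e^{\mathrm i\pi\ell/h}$ and $0\le\ell<2h$. Only odd $\ell$ occur, and for these

$$
\hat\omega_\ell=\frac{2}{h(1-z_\ell^{-1})},\qquad \hat d_\ell=\frac{-\hat\omega_\ell}{2z_\ell(2z_\ell-1)},\qquad |\hat d_\ell|\ge\frac1{3\pi\ell}.
$$

Give convolution by $f$ the multiplier $-\overline{\hat d_\ell}/(2|\hat d_\ell|)$ at odd $\ell$ and $0$ at even $\ell$. By conjugate symmetry $f$ is real. Moreover $\|X\|=\frac12$ and

$$
(f*d)(t)=-\frac12\sum_{\ell\text{ odd}}|\hat d_\ell|\cos(\pi\ell t/h).
$$

Modulo $2h$, this function has its unique minimum at $0$ and its unique maximum at $h$. The functions $\psi_1$ and $\psi_2$ are also minimal at $0$ and maximal at $h$. All three change sign under a shift by $h$. Hence $\Psi$ has its unique extrema at $0$ and $h$, and

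$$
\Psi(h)=-\Psi(0)\ge\frac1{6\pi}\sum_{\ell\text{ odd},\ \ell<2h}\frac1\ell\ge\frac{\ln(2h)}{12\pi}.
$$

Take $\beta=1/\Psi(h)$, $b_j=0$ and $\phi_j=c_j$. The conditions of Lemma 3 then hold at all times $k\ge1$.

For time $0$, add $(\xi,\xi)$ to $s_0$. This changes the active part of $c_0$ by $\beta(I+X)\xi$. Since $I+X$ is invertible, we can arrange $c_{0,j}=-u_{0,j}$ for every active $j$, which gives the remaining conditions. Thus Lemma 3 applies with $\gamma\le36\pi/\ln(2h)$. ∎

### Part (b)

*The kernel.* Let $H$ be the $h\times h$ matrix

$$
H_{j\ell}=\frac1{\pi(\ell-j+\frac12)}. \tag{10}
$$

The numbers $1/(\pi(l+\frac12))$ are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm it/2}$ on $(0,2\pi)$. Hence $\|H\|\le1$, and $H$ is the upper-left block of an orthogonal $2h\times2h$ matrix $Q$.

Let $H_+$ retain the entries with $\ell\ge j$, which are positive. We have

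$$
\sum_{l=0}^{t-1}\frac1{l+\frac12}\ge\ln(2t+1). \tag{11}
$$

At least half of the rows of $H_+$ therefore have sum at least $(\ln h)/\pi$. Testing on the all-ones vector gives $\|H_+\|\ge(\ln h)/(2\pi)$.

For a large integer $D$, put $t_j=D^{2j}$, $\sigma_\ell=D^{-2\ell-1}$ and

$$
S_0=Q\operatorname{diag}(\sigma_1,\dots,\sigma_h,1,\dots,1)Q^\top.
$$

Choose an orthonormal basis $f_1,f_2,f_3$ of $\mathbb R^3$ whose first coordinates all equal $1/\sqrt3$. On $\mathbb R^3\otimes\mathbb R^{2h}$, set

$$
S=f_1f_1^\top\otimes S_0+f_2f_2^\top\otimes\tfrac12I+f_3f_3^\top\otimes I,\qquad C=\gamma S.
$$

For $j\le h$, active sample $j$ is the coordinate $\mathbf e_1\otimes\mathbf e_j$.

*The periodic run.* For an integer $W>t_h$, let $\chi^j$ be the indicator, of period $4W$, of

$$
[k_j,l_j)=[-W-t_j,\ W+t_j).
$$

Drive sample $j$ by $\Delta_j\chi^j$. The periodic solution of (2) is linear in $\Delta$, so $s_{l_j,j}-s_{k_j,j}=(\Gamma\Delta)_j$ for a matrix $\Gamma$ that does not depend on $\gamma$.

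As $W\to\infty$, the values of $\psi^\sigma[\chi^i]$ at the pair of times $(l_j,k_j)$ tend to

$$
\big(1,\ 1-(1-\sigma)^{t_i-t_j}\big)\ \text{ if } j\le i,\qquad \big((1-\sigma)^{t_j-t_i},\ 0\big)\ \text{ if } j>i,
$$

with $0^0=1$. In both cases the difference is $(1-\sigma)^{|t_i-t_j|}$. Diagonalizing $S$ gives $\Gamma_{ji}\to((I-S)^{|t_i-t_j|})_{ji}$. This limit is $1$ for $i=j$. For $i\ne j$ it equals

$$
\frac13\sum_{\ell\le h}H_{j\ell}H_{i\ell}(1-\sigma_\ell)^{|t_i-t_j|}.
$$

As $D\to\infty$, the last factor tends to $1$ if $\ell\ge\max(i,j)$ and to $0$ otherwise. The off-diagonal entries therefore tend to those of $\frac13H_+H_+^\top$, which are positive. The diagonal entries of $\frac13H_+H_+^\top$ are at most $\frac13$.

The limiting matrix thus dominates $\frac13H_+H_+^\top$ entrywise, so its Perron root is at least $\ln^2h/(12\pi^2)$. Fix $D$, and then $W$, so large that $\Gamma$ is entrywise positive with Perron root $\mu\ge\ln^2h/(16\pi^2)$.

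Let $\Delta>0$ be the Perron vector, and put $\gamma=1/\mu$ and $b_j=c_{l_j,j}$. Then $c_{k_j,j}=b_j-\Delta_j$, so condition 1 of Lemma 3 holds at all switches.

*The gate.* On the periodic run,

$$
\langle f_2\otimes\mathbf e_j,s_k\rangle=\frac{\Delta_j}{\sqrt3}\,\psi^{1/2}[\chi^j]_k.
$$

An affine rescaling $\phi_j$ of this functional satisfies condition 2.

For time $0$, add $f_3\otimes\xi$ to $s_0$. This changes $c_{0,j}$ by $\gamma\xi_j/\sqrt3$, so $\xi_1,\dots,\xi_h$ can be chosen to complete condition 1. Also take $\xi_{2h}=1$. Then $\langle f_3\otimes\mathbf e_{2h},s_k\rangle$ equals $1$ at $k=0$ and vanishes for $k\ge1$. Adding a suitable multiple of this functional to $\phi_j$ gives condition 3.

Thus Lemma 3 applies with $\gamma\le16\pi^2/\ln^2h$. ∎

## Appendix D. Proof of Theorem 3

The matrices $S^{-1/2}CS^{-1/2}$ and $A$ are similar, so $\gamma<1$ implies $C\prec S$. While the cache is unchanged, $r_{k+1}=(I-S)r_k$. This proves convergence when there are finitely many refreshes.

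Otherwise, let $\alpha^*=(S+C)^{-1}b$. At a refresh, $r=(S+C)(\alpha-\alpha^*)$. If the next refresh is $t$ steps later, then $\alpha$ changes by $\Delta=-Mr$, where

$$
M=\sum_{i=0}^{t-1}(I-S)^i,\qquad I\preceq M\preceq S^{-1}.
$$

The nonnegative quantity $(\alpha-\alpha^*)^\top(S+C)(\alpha-\alpha^*)$ therefore changes by

$$
-2\Delta^\top M^{-1}\Delta+\Delta^\top(S+C)\Delta\le-\Delta^\top(S-C)\Delta.
$$

Hence $\Delta\to0$, so $r\to0$ and $\alpha\to\alpha^*$ along the refresh times. Between refreshes, $\alpha$ moves by at most $\|S^{-1}\|\|r\|$, so the whole sequence converges. Under Assumption 3, convergent activations allow only finitely many uploads.

For $\gamma>1$, take one sample and an integer $t\ge1$. Define $S$ by $(1-S)^t=(\gamma-1)/(\gamma+1)$, and put $C=\gamma S$, $b=0$ and $c_0=-1$. Let $u$ alternate between $1$ and $-1$ every $t$ steps, starting at $1$. Then

$$
c_k=\gamma-(\gamma+1)(1-S)^k,\qquad 0\le k\le t,
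$$

increases strictly from $-1$ to $1$, and the next half-period is its negative. Apply Lemma 3 with $\phi=c$. For $n$ samples, use identical decoupled copies. ∎

## Appendix E. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Implied constants here are independent of $\eta$, the orders and the schedule. Let $k$ count epochs, and let $r_k$ collect the residuals used in epoch $k$. The model at the start of that epoch is $\eta J^\top\alpha_k$. The model met by any sample differs from it by a linear function of $r_k$ with norm $O(\eta)$.

With $s=S\alpha$ and $u=s-r$, we still have $s=\mathcal Fu$. The loop becomes

$$
u=b-\mathcal HA\mathcal Fu-Er-\mathcal HE'r, \tag{12}
$$

where $E$ and $E'$ multiply $r_k$ by time-dependent matrices of norm $O(\eta)$.

We claim that $[E(\mathcal F-I)v]=O(\sqrt\eta)\,[v]$ for any such $E$. Normalize $[v]=1$ and split $v=v^\lambda+(v-v^\lambda)$. For every sequence $z$,

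$$
((\mathcal F-I)z)_k=-\sum_{t\le k}(I-S)^{k-t}(z_t-z_{t-1}).
$$

The smallest eigenvalue of $S$ is proportional to $\eta$. By (7), the norms of the terms of $(\mathcal F-I)v^\lambda$ therefore sum to $O(1/(\eta\lambda))$. Tameness on the $m$ spectral blocks gives $\|(\mathcal F-I)(v-v^\lambda)\|_\infty=O(\lambda)$.

With $\lambda=(q\eta)^{-1/2}$, any $q$ terms of $(\mathcal F-I)v$ thus have total norm $O(\sqrt{q/\eta})$. Disjoint intervals have distinct left endpoints and distinct right endpoints, so the claim follows.

Since $r=(\mathcal F-I)u$, equation (12) gives $[u]_{2,T}\le\|b\|+(g+O(\sqrt\eta))[u]_{2,T}$. For small $\eta$, it follows that $\alpha$ converges and $r\to0$. Hence all local models and all tested activations converge. ∎

**Proof of Proposition 2.** Choose $1<p<p'<2$ with $g(nm)^{1-p/2}<1$, and put $X_T=[w]_{p,T}+[\alpha]_{p,T}$. Suppose that $X_T\le1$. Below, $O(\cdot)$ refers to the norm $[\cdot]_{p,T}$, with constants independent of $T$, $b$ and the schedule. Write $J_0=[J_c,J_s]$.

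By Lemma 2 and local Lipschitz continuity, $\bar a-a(0)$ and $(J_k-J_0)_k$ are $O(X_T)$. The first-order Taylor remainders of $a$ and $R$ have Lipschitz constant $O(X_T)$ on balls of radius $O(X_T)$. The derivative $\partial_aR$ at the initial point is block diagonal, so it commutes with $\mathcal H$. Therefore

$$
r=J_sy+\mathcal HJ_cx-b+O(X_T^2). \tag{13}
$$

Next, $w=\eta J_0^\top\alpha+\eta Z$, where $Z_k=\sum_{0\le t<k}(J_t-J_0)^\top(\alpha_{t+1}-\alpha_t)$. Since $p'<2$, Young's inequality [21] states that

$$
\Big\|\sum_{t=k}^{l-1}(J_t-J_k)^\top(\alpha_{t+1}-\alpha_t)\Big\|\le K_{p'}\,V_{p'}(J;[k,l])\,V_{p'}(\alpha;[k,l]),
$$

with a constant independent of $k$ and $l$. The sum on the left is $Z_l-Z_k-(J_k-J_0)^\top(\alpha_l-\alpha_k)$.

Sum over disjoint intervals in $[0,T]$. By Cauchy–Schwarz and $\ell^{p'}\subset\ell^2$, the right sides add up to at most $K_{p'}V_{p'}(J;[0,T])V_{p'}(\alpha;[0,T])$. Among disjoint increments of a sequence $v$, the $i$-th largest has norm at most $i^{-1/p}[v]_p$. Thus $V_{p'}(v)$ is at most a constant times $[v]_p$. It follows that $Z=O(X_T^2)$.

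By (13), $u=S\alpha-r$ now satisfies $S\alpha=\mathcal Fu$ and $u=b-\mathcal HA\mathcal Fu+O(X_T^2)$. Lemma 2 and the choice of $p$ give the first inequality below, and a single step of (1) gives the second. For some $K\ge1$, whenever $X_T\le1$,

$$
X_T\le K(\|b\|+X_T^2),\qquad X_{T+1}\le K(\|b\|+X_T).
$$

Let $\|b\|\le1/(2K^2(1+2K))$. If $X_T\le2K\|b\|$, the second inequality gives $X_{T+1}\le1/(2K)$. The first, applied at $T+1$, then gives $X_{T+1}\le2K\|b\|$. Since $X_0=0$, induction shows that $[w]_p<\infty$. Thus the adapters and the activations converge. ∎

## Appendix F. Proof of Theorem 4

Translate so that $v_0=0$, and let $\gamma$ be the Lipschitz constant. Put $z_k=\Phi(v_k)$ for $k\ge0$. Then $[z]_{2,T}\le\|\Phi(0)\|+\gamma[v]_{2,T}$.

Block $j$ of $v_k$ equals block $j$ of $z$ at the last update of that block before time $k$, or at time $-1$ if there was none. This is a causal nondecreasing time change, so Lemma 1 gives

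$$
[v]_{2,T}\le\Lambda_N\big(\|\Phi(0)\|+\gamma[v]_{2,T}\big).
$$

If $\gamma\Lambda_N<1$, then $[v]<\infty$ and $v$ converges. By continuity, every block that is updated infinitely often satisfies its fixed-point equation in the limit.

For the converse, take $H$ from (10) with order $N$. By (11), every row sum of $|H|$ is at least $\ln(2N+1)/\pi$, and so is its Perron root $\mu$. Let $v$ be the Perron vector and let $\Phi=-H/\mu$, which has norm at most $1/\mu$.

Start from $v$ and update the coordinates in the order $1,\dots,N$. Suppose that the first $j-1$ have changed sign. Since $H_{ji}<0$ exactly when $i<j$, coordinate $j$ becomes $-(|H|v)_j/\mu=-v_j$. Successive sweeps therefore alternate between $-v$ and $v$. ∎
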